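# Optimal Occupancy-based Admission in an $M/G/1/1+N$ Queueing System with IFR or IMRL Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by learning-based admission control, where a dispatcher sees the number of jobs at each arrival but not the progress of their service, we study a single-server queue with Poisson arrivals and non-exponential service times. We optimize over all stationary randomized policies that use only the current occupancy. The occupancy is not a Markov state, so the dynamic programming proofs for exponential service do not apply.

For service times with increasing failure rate (IFR), we prove a rearrangement theorem. It shows that every attainable throughput is attained by a threshold policy, randomized at one level at most, whose occupancy is stochastically smallest. The same holds for several job classes with a common service distribution. The theorem also yields monotone prices for concave revenue and, with unlimited waiting room, monotone service speeds for convex operating cost. For service times with increasing mean residual life (IMRL), one job class and convex holding cost, we prove that a nonrandomized threshold is optimal. Thresholds can fail under decreasing mean residual life, and two-point service distributions can force randomization at arbitrarily many levels.

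## 1. Introduction

Much of the control theory of queues rests on four structural results. Arrivals should be admitted up to a threshold (Naor 1969), less valuable classes should have lower thresholds (Miller 1969), prices should rise with congestion (Low 1974), and so should the service speed (Crabill 1972). All four were proved for exponential service times. They also underlie learning algorithms for queues, because they identify a small family of policies within which to search.

Adler et al. (2022) study such a learning problem when the dispatcher samples the system only at arrivals and sees neither service times nor departure epochs. They assume exponential service. In their conclusion they identify the obstacle to removing this assumption: the remaining service time becomes a hidden state, and admission control is then hard even when the model is known. They refer to Oz (2022), who raises the problem of optimal admission to an $M/G/1$ queue whose length is observed. Until that problem is understood, a learner that finds the best threshold may have searched the wrong family.

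This paper addresses that problem. The dispatcher admits an arrival that finds $n$ jobs with probability $p_n$, earns a reward per admitted job, and pays a holding cost. We ask what the best sequence $(p_n)$ looks like.

The difficulty is that the policy affects what the occupancy reveals. If $p_n$ is lowered, admissions at level $n$ tend to occur later within a service. This changes the residual service time seen at level $n$ and at every higher level. Rejecting a profitable job can therefore be useful, and we show that it sometimes is. Our main contributions are as follows.

**1. Increasing failure rate.** We associate with each policy a curve that plots cumulative admissions against cumulative time, level by level. For IFR service and a given throughput, a policy that follows a concave curve has a stochastically smaller occupancy than every policy below that curve (Theorem 1). This has three consequences.

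- Randomized thresholds are optimal for every nondecreasing holding cost (assumed unbounded if the waiting room is unlimited). With several classes sharing one service distribution, they minimize the occupancy while preserving the throughput of each class (Theorem 2 and Corollary 1).
- For concave revenue, it suffices to use arrival rates that are nonincreasing in the occupancy (Theorem 3).
- With unlimited waiting room and convex operating cost, it suffices to use service speeds that are nondecreasing in the occupancy (Theorem 4).

**2. Increasing mean residual life.** For IMRL service, one class and convex holding cost, a nonrandomized threshold is optimal (Theorem 5). Together with the first contribution, this settles the form of an optimal policy under linear holding cost for all gamma, Weibull, hyperexponential, uniform and deterministic service times.

**3. Limits of the threshold structure.** For every non-exponential IFR distribution and nonzero waiting room, there is an interval of rewards on which randomization is necessary (Proposition 2). The IFR assumption cannot be weakened to decreasing mean residual life. For general distributions, optimal policies need not be monotone, and the number of levels at which they randomize is unbounded (Theorem 6).

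All results concern one server and stationary policies that use only the current occupancy. We make no claim about policies that use the past history.

### 1.1. Related Work

**Exponential service times.** Besides the four papers above, see George and Harrison (2001) for speed control and Bergquist and Elmachtoub (2023) for pricing. Randomized thresholds arise from side constraints in Lazar (1983), Hordijk and Spieksma (1989), and Feinberg and Reiman (1994). In our setting they are needed without any constraint.

**General service times.** Monotone optimal policies are known when the controller observes a Markov state. Examples are control based on the workload (Johansen and Stidham 1980) and service rates chosen at the start of each service (Stidham and Weber 1989).

When only the occupancy is observed, the closest work concerns selfish customers. Altman and Hassin (2002) give a non-threshold equilibrium, and Kerner (2011) computes equilibria recursively. An equilibrium can be found one level at a time, whereas the social optimum couples all levels. We are not aware of an earlier proof that thresholds are optimal among all occupancy-based policies for the IFR or the IMRL class.

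**Learning.** Adler et al. (2022) learn whether to admit or to block all arrivals. Cohen et al. (2024) learn Naor's threshold, and Weber et al. (2024) treat several classes. All three assume exponential service.

**Tools.** The balance equations of Section 2 restate known facts about queues with state-dependent arrivals; see Kerner (2008), Abouee-Mehrizi and Baron (2016), and Oz et al. (2017). The order used in Section 4 is a variant of the hazard rate order (Shaked and Shanthikumar 2007). Theorem 6(b) borrows from Altman and Hassin (2002) the idea that, under a two-point distribution, a long queue signals an imminent departure. Other stochastic comparisons of admission rules appear in Hassin and Ravner (2026), for an unobservable $M/M/1$ queue at equal throughput, and in Jacobovic and Stiebel (2026), for workloads with balking.

### 1.2. Organization

Section 2 gives the model and its balance equations. Sections 3 and 4 treat IFR and IMRL service times. Section 5 presents the examples, two of which are verified in Appendix A. Section 6 concludes.

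## 2. Problem Formulation

Jobs arrive as a Poisson process of rate $\lambda$ to a first-come, first-served server with $N\in\{0,1,\ldots,\infty\}$ waiting places. Service times are independent copies of $S>0$, with distribution $G$ and finite mean $m$. We write
$$
\bar G(x)=\mathbb P(S>x),\qquad \hat G(b)=\mathbb E[e^{-bS}],\qquad H(x)=\int_x^\infty\bar G(y)\,dy,\qquad r(x)=\frac{H(x)}{\bar G(x)}.
$$
The function $r$, defined where $\bar G>0$, is the mean residual life.

**Definition 1.** $G$ is *IFR* if $\bar G(x+t)/\bar G(x)$ is nonincreasing in $x$ for each $t\ge0$. It is *IMRL* if $r$ is nondecreasing, and *DMRL* if $r$ is nonincreasing.

If $G$ is IFR, then $\log \bar G$ is concave. Hence $G$ has a density $h\bar G$ with $h$ nondecreasing below the right endpoint of its support, and possibly an atom at that endpoint (Barlow and Proschan 1975). Integrating the definition over $t$ shows that IFR implies DMRL.

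We describe a *policy* by its admission rates $a_n=\lambda p_n\in[0,\lambda]$, with $a_n=0$ for $n>N$. Rates after the first zero are irrelevant, and we set them to zero when describing the shape of a policy. Any bounded nonnegative sequence $(a_n)$ is a policy for suitable $\lambda$ and $N=\infty$.

A policy is *stable* if $a_0=0$ or its mean busy period is finite. This is automatic when some rate is zero. We consider only stable policies.

**Definition 2.** A policy is a *randomized threshold* if, for some $K\le\infty$, $p_n=1$ for $n<K$ and $p_n=0$ for $n>K$. It is the *pure threshold* $K$ if $p_n=\mathbf 1\{n<K\}$.

Let $\eta_n$ be the long-run fraction of time with $n$ jobs present. Define
$$
F_n=\sum_{i\le n}\eta_i,\qquad T_n=F_n-\eta_0,\qquad d_n=a_n\eta_n,\qquad D_n=\sum_{i\le n}d_i,\qquad \theta=\sum_i d_i .
$$
Thus $\theta$ is the throughput, and $\eta_0=1-m\theta>0$. Given a reward $R>0$ and holding cost rates $0=c_0\le c_1\le\cdots$, the dispatcher maximizes
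$$
J(a)=R\theta-\sum_n c_n\eta_n .
$$
The linear cost $c_n=cn$ is the one used by Naor (1969) and Adler et al. (2022).

### 2.1. Balance Equations

**Lemma 1.** *For a stable policy with $a_0>0$, there are functions $0=U_0\le U_1\le\cdots\le\theta$ on $[0,\infty)$ such that, for $n\ge1$,*
$$
U_n'=-a_n(U_n-U_{n-1}),\qquad U_n(0)=D_n, \tag{1}
$$
$$
\int U_n\,dG=D_{n-1},\qquad \int_0^\infty U_n\bar G\,dx=T_n. \tag{2}
$$
*The ratios $U_n(x)/d_0$, $D_n/d_0$ and $T_n/d_0$ depend only on $a_1,\ldots,a_n$, and they are continuous in these rates.*

*Proof.* By level crossing, departures that leave $i$ jobs behind occur at rate $d_i$. Services that begin with $i$ jobs present therefore occur at rate $\sigma_i$, where $\sigma_1=d_0+d_1$ and $\sigma_i=d_i$ for $i\ge2$. During a service, the occupancy follows a pure birth process $B$ with rates $(a_n)$, independent of the length of that service. Set
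$$
U_n(x)=\sum_{i=1}^n\sigma_i\,\mathbb P\big(B(x)\le n\mid B(0)=i\big).
$$
The forward equation of $B$ gives (1). By the renewal-reward theorem, $\int U_n\,dG$ is the rate of departures that leave at most $n-1$ jobs, and $\int U_n\bar G\,dx$ is the fraction of time spent at levels $1,\ldots,n$. This gives (2).

The solution of (1) is
$$
U_n(x)=D_ne^{-a_nx}+a_n\int_0^xe^{-a_ns}U_{n-1}(x-s)\,ds. \tag{3}
$$
Substituting (3) into the first identity of (2) gives a linear equation for $D_n$ with coefficient $\hat G(a_n)>0$. The last assertion follows by induction and dominated convergence. ∎

We may therefore run the recursion (1)–(2) from any number $d_0>0$, choosing one rate at a time. Suppose levels $0,\ldots,n-1$ have been built. We call the level-$n$ quantities obtained with rate $b\ge0$ the *extension with rate $b$*, and denote them by $U^b,D^b,T^b$. Up to a common positive factor, they belong to the policy with rates $a_1,\ldots,a_{n-1},b,0,\ldots$. Hence
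$$
U^b\ge U_{n-1},\qquad D^b-D_{n-1}=b\,(T^b-T_{n-1}). \tag{4}
$$
If $d_{n-1}>0$, then level $n$ is visited, so $T^b>T_{n-1}$.

### 2.2. Reward per Busy Cycle

Let $\nu_n=d_n/d_0$ be the expected number of admissions at level $n$ in a busy cycle. Define the measures $\psi_0=\delta_0$ and $\psi_n(dx)=-U_n'(x)\,dx/d_0$ for $n\geq 1$, and define $r_n$ by
$$
\nu_nr_n=\int H\,d\psi_n .
$$
Then $r_0=m$. For $n\ge1$, $r_n$ is the mean residual service time found by a job admitted at level $n$. Terms with $\nu_n=0$ are omitted from all sums.

Write $e_b$ for the exponential distribution of rate $b>0$, and let $A_bZ(y)=\int Z(y+s)\,e_b(ds)$.

**Lemma 2.** *For a stable policy with $a_0>0$, we have $\int\bar G\,d\psi_n=\nu_n$. If $n\ge1$ and $a_n>0$, then*
$$
\psi_n=(\psi_{n-1}+\nu_n\delta_0)*e_{a_n},\qquad \nu_n=\frac{\int A_{a_n}\bar G\,d\psi_{n-1}}{\hat G(a_n)}, \tag{5}
$$
$$
\nu_nr_n=\nu_{n-1}r_{n-1}+\nu_n\,(m-1/a_n). \tag{6}
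$$
*Moreover,*
$$
J(a)=\frac{\sum_{n\ge0}\nu_n(R-w_n)}{1/a_0+m\sum_{n\ge0}\nu_n},\qquad w_n=mc_n+(c_{n+1}-c_n)\,r_n. \tag{7}
$$
*An optimal policy exists if $N<\infty$ or $c_n\to\infty$.*

*Proof.* For $n\geq 1$, put $u_n=(U_n-U_{n-1})/d_0$. Then $\psi_n$ has density $a_nu_n$, and (2) gives $\int\bar G\,d\psi_n=a_n\eta_n/d_0=\nu_n$.

For $n\ge2$, (1) gives $u_n'=-a_nu_n+a_{n-1}u_{n-1}$ and $u_n(0)=\nu_n$. Also $u_1(x)=(1+\nu_1)e^{-a_1x}$. These give the first identity in (5). The second follows by integrating $\bar G$ against the first, since $A_b\bar G(0)=1-\hat G(b)$.

Integration by parts in (2) gives $T_n=mD_n-d_nr_n$, which also holds for $n=0$. Taking differences proves (6). It also follows that $1-F_n=m\sum_{i>n}d_i+d_nr_n$. Therefore
$$
\sum_nc_n\eta_n=\sum_n(c_{n+1}-c_n)(1-F_n)=\sum_nd_nw_n .
$$
Together with $1=d_0/a_0+m\theta$, this proves (7).

For $N<\infty$, $J$ is continuous on $[0,\lambda]^{N+1}$, so it has a maximum. Suppose instead that $c_n\to\infty$, and choose $n_0$ with $mc_{n_0}\ge R$. Setting $a_{n_0}=0$ removes only nonpositive terms from the numerator of (7), and it does not increase the denominator. So it does not hurt a policy with $J(a)>0$, and we are back in the finite case. ∎

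## 3. Queueing Model with IFR Service Times

### 3.1. Proposed Rearranged Policy

Join the points $(0,0),(F_0,D_0),(F_1,D_1),\ldots$ by line segments. The segment of level $n$ has width $\eta_n$ and slope $a_n$. The resulting curve is concave exactly when the rates are nonincreasing.

We would like to improve a policy by making its curve concave. Sorting the segments does not achieve this, because their widths depend on the rates. Instead, we prescribe a concave curve and construct a policy whose points lie on it.

**Definition 3.** Let $0<\theta<1/m$. A *profile* with throughput $\theta$ is a concave, nondecreasing, Lipschitz function $\Psi:[1-m\theta,1]\to(0,\theta]$ with $\Psi(1)=\theta$.

In the proofs we use the shifted function $\varphi(T)=\Psi(\min\{1-m\theta+T,1\})$. It is concave, nondecreasing and Lipschitz on $[0,\infty)$.

**Lemma 3.** *For any $G$ and any profile $\Psi$ with throughput $\theta$, there is a stable policy $a^*$ with throughput $\theta$ such that $D_n^*=\Psi(F_n^*)$ for all $n\ge0$. Its rates satisfy $a_1^*\ge a_2^*\ge\cdots$.*

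*Proof.* Start the recursion from $d_0^*=\varphi(0)$, and set $a_0^*=\varphi(0)/(1-m\theta)$. Suppose that $D_{n-1}^*=\varphi(T_{n-1}^*)$.

If $d^*_{n-1}=0$, take $a_n^*=0$. Then $D^*_n=D^*_{n-1}$ and $T^*_n=T^*_{n-1}$. Otherwise, consider the map
$$
b\longmapsto\frac{\varphi(T^b)-\varphi(T^*_{n-1})}{T^b-T^*_{n-1}} .
$$
It is continuous and sends $[0,\operatorname{Lip}\varphi]$ into itself. Let $a_n^*$ be a fixed point. By (4), $D_n^*=\varphi(T_n^*)$. Up to their first zero, the rates $a_1^*,a_2^*,\ldots$ are slopes of consecutive chords of $\varphi$, so they are nonincreasing.

The policy $(a_0^*,\ldots,a_n^*,0,\ldots)$ admits on average $D_n^*/d_0^*\le\theta/d_0^*$ jobs per busy cycle. It agrees with $a^*$ until the first admission at level $n+1$. By monotone convergence, the same bound holds for $a^*$. Wald's identity then shows that $a^*$ is stable.

It remains to check the normalization. By Lemma 1, the stationary quantities of $a^*$ are a common multiple $\kappa$ of the constructed ones, and its idle probability is $\kappa(1-m\theta)$. The busy fraction equals $m$ times the throughput, so the constructed limits satisfy $T_\infty^*=mD_\infty^*$. Hence $D^*_\infty=\varphi(mD^*_\infty)\le\theta$.

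The concave function $x\mapsto\varphi(mx)-x$ is positive at $0$ and vanishes at $\theta$, so it has no smaller nonnegative zero. Thus $D_\infty^*=\theta$. The stationary probabilities now sum to $\kappa(1-m\theta+m\theta)$, which forces $\kappa=1$. ∎

### 3.2. Analysis

#### 3.2.1. Stochastic Comparison

An induction on $T_n$ alone does not close, because the next level depends on the residual service time. We therefore compare the functions
$$
Q_n(t)=\int_0^\infty U_n(x)\,\bar G(x+t)\,dx,\qquad t\ge0 .
$$
Here $Q_n(t)$ is the fraction of time during which between $1$ and $n$ jobs are present and the residual service time exceeds $t$. In particular, $Q_n(0)=T_n$. Define $Q^b$ from $U^b$ in the same way.

The next lemma is the only step of this section that uses the IFR assumption.

**Lemma 4.** *Let $G$ be IFR, and fix levels $0,\ldots,n-1$. If $0\le b\le\beta$, then $D^b\le D^{\beta}$ and $Q^b\le Q^{\beta}$ pointwise.*

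*Proof.* Let $\Delta=U^{\beta}-U^b$. By (1), (2) and (4),
$$
\Delta'+b\Delta=-(\beta-b)(U^{\beta}-U_{n-1})\le0,\qquad \int\Delta\,dG=0 .
$$
Thus $e^{bx}\Delta(x)$ is nonincreasing. It cannot be negative everywhere, so $D^\beta-D^b=\Delta(0)\ge0$.

Let $x_0=\sup\{x:\Delta(x)\ge0\}$. Then $\Delta\ge0$ up to $x_0$ and $\Delta<0$ after it. If $x_0=\infty$ or $\bar G(x_0)=0$, the claim about $Q$ is immediate.

Otherwise, let $h_0$ be the value at $x_0$ of the right-continuous hazard rate $h$. If $h_0=0$, then $G$ is carried by $(x_0,\infty)$, which contradicts $\int\Delta\,dG=0$. So $h_0>0$. Since $h$ is nondecreasing and any atom of $G$ lies beyond $x_0$,
$$
0=\int\Delta\,dG\le\int\Delta\,h\,\bar G\,dx\le h_0\int\Delta\,\bar G\,dx .
$$
Finally, $\bar G(x+t)/\bar G(x)$ is nonincreasing in $x$. Therefore
$$
Q^\beta(t)-Q^b(t)=\int\Delta(x)\bar G(x+t)\,dx\ \ge\ \frac{\bar G(x_0+t)}{\bar G(x_0)}\int\Delta\,\bar G\,dx\ \ge\ 0. \qquad ∎
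$$

We can now prove the main result of this section.

**Theorem 1.** *Let $G$ be IFR, let $\Psi$ be a profile with throughput $\theta$, and let $a^*$ be the policy of Lemma 3. Suppose that a stable policy $a$ has throughput $\theta$ and satisfies $D_n\le\Psi(F_n)$ for all $n\ge0$. Then*
$$
F_n\le F_n^*\quad\text{and}\quad D_n\le D_n^*\qquad\text{for all } n\ge0 .
$$
*In particular, the occupancy is stochastically smaller under $a^*$ than under $a$.*

*Proof.* Both policies have idle probability $1-m\theta$. Hence $D_n\le\varphi(T_n)$ and $D_n^*=\varphi(T_n^*)$. We prove by induction that
$$
D_n\le D_n^*,\qquad Q_n(t)\le Q_n^*(t)\quad\text{for all }t\ge0. \tag{8}
$$
Taking $t=0$ then gives the theorem. For $n=0$, we have $Q_0=Q_0^*=0$ and $D_0\le\varphi(0)=D_0^*$.

Assume (8) at level $n-1$. If $d_{n-1}^*=0$, then $U_n^*\equiv\theta$, and (8) follows from $U_n\le\theta$. We may therefore suppose that $T_n^*>T_{n-1}^*$. Then $a_n^*$ is the slope of the chord of $\varphi$ over $[T_{n-1}^*,T_n^*]$.

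Let $b=\min\{a_n,a_n^*\}$. Let $D^b,T^b,Q^b$ refer to the extension with rate $b$ of levels $0,\ldots,n-1$ of the policy $a^*$.

*Step 1: a bound on $Q_n-Q^b$.* Since $b\le a_n$, we have $U_n'\le-b(U_n-U_{n-1})$. So (3) becomes an upper bound on $U_n$ when $a_n$ is replaced by $b$. Multiplying by $\bar G(x+t)$ and integrating gives
$$
Q_n(t)\le D_nk(t)+b\int_0^\infty e^{-bs}Q_{n-1}(t+s)\,ds,\qquad k(t):=\int_0^\infty e^{-bx}\bar G(x+t)\,dx .
$$
The same relation holds with equality for $Q^b$, $D^b$ and $Q_{n-1}^*$. The induction hypothesis therefore gives
$$
Q_n(t)-Q^b(t)\le(D_n-D^b)\,k(t). \tag{9}
$$

*Step 2: $D_n\le D^b$.* Suppose that $D_n>D^b$. We claim that
$$
D_n-D^b\le b\,(T_n-T^b). \tag{10}
$$

First let $b=a_n^*$, so that $D^b=D_n^*$ and $T^b=T_n^*$. Then $\varphi(T_n)\ge D_n>\varphi(T_n^*)$, and hence $T_n>T_n^*$. To the right of $T_n^*$, the slope of $\varphi$ is at most $a_n^*$. So $D_n-D_n^*\le\varphi(T_n)-\varphi(T_n^*)\le a_n^*(T_n-T_n^*)$, which is (10).

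Now let $b=a_n<a_n^*$. By induction, $T_{n-1}\le T^*_{n-1}$. To the left of $T_{n-1}^*$, the slope of $\varphi$ is at least $a_n^*$. Thus
$$
D^*_{n-1}-D_{n-1}\ \ge\ \varphi(T^*_{n-1})-\varphi(T_{n-1})\ \ge\ b\,(T^*_{n-1}-T_{n-1}).
$$
Applying (4) to both policies, we obtain
$$
D_n-bT_n=D_{n-1}-bT_{n-1}\le D^*_{n-1}-bT^*_{n-1}=D^b-bT^b ,
$$
which is again (10).

Combining (10) with (9) at $t=0$ gives $D_n-D^b\le bk(0)(D_n-D^b)$. This is impossible, because $bk(0)=1-\hat G(b)<1$.

*Step 3: conclusion.* By Step 2 and (9), $D_n\le D^b$ and $Q_n\le Q^b$. Since $b\le a_n^*$, Lemma 4 gives $D^b\le D_n^*$ and $Q^b\le Q_n^*$. This proves (8). ∎

#### 3.2.2. Optimality of Threshold Policies

We state the result for finitely many job classes. Class $j$ arrives as an independent Poisson process of rate $\lambda_j$, and all classes have service distribution $G$. A policy admits class $j$ at level $n$ with probability $p_{n,j}$, so that $a_n=\sum_j\lambda_jp_{n,j}$. The admitted fraction of class $j$ is $x_j=\sum_n\eta_np_{n,j}$.

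For the policy of Lemma 3, write $I_n=(F^*_{n-1},F^*_n]$, where $F_{-1}^*=0$.

**Theorem 2.** *Let $G$ be IFR and $N\le\infty$. Suppose that the admitted fractions $(x_j)$ are attained by some stable policy. Then they are attained by a stable policy that applies a randomized threshold to each class, with thresholds ordered as the $x_j$ are. Its occupancy is stochastically smallest among all stable policies with these fractions.*

*Proof.* We may assume that $\theta=\sum_j\lambda_jx_j>0$. Define
$$
\Psi(u)=\sum_j\lambda_j\min\{u,x_j\},\qquad 0\le u\le1 .
$$
Its restriction to $[1-m\theta,1]$ is a profile. Every policy with fractions $(x_j)$ satisfies $\sum_{i\le n}\eta_ip_{i,j}\le\min\{F_n,x_j\}$, and hence $D_n\le\Psi(F_n)$. Theorem 1 gives $F_n\le F_n^*$.

It remains to realize $a^*$ by thresholds. Let $p^*_{n,j}$ be the proportion of $I_n$ that lies in $[0,x_j]$, and let it be zero if $I_n$ is empty. This is a randomized threshold in $n$, and it is nondecreasing in $x_j$. Moreover,
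$$
\eta_n^*\sum_j\lambda_jp^*_{n,j}=\Psi(F_n^*)-\Psi(F^*_{n-1})=\eta_n^*a_n^*,\qquad \sum_n\eta_n^*p^*_{n,j}=x_j .
$$
So $p^*$ has total rates $a^*$ and the required fractions. If $N<\infty$, then $x_j\le F_N\le F_N^*$, and hence $p^*_{n,j}=0$ for $n>N$. ∎

The threshold policy preserves every class-dependent reward and every constraint on blocking probabilities. It does not increase any nondecreasing holding cost. For one class, combining this with Lemma 2 gives the following.

**Corollary 1.** *Let $G$ be IFR and let $(c_n)$ be nondecreasing, with $N<\infty$ or $c_n\to\infty$. Then a randomized threshold maximizes $J$.*

#### 3.2.3. Monotone Prices and Service Speeds

In the pricing model of Low (1974), the price posted at level $n$ induces an arrival rate $a_n$ and a revenue rate $f(a_n)$. A higher price gives a lower rate.

**Theorem 3.** *Let $G$ be IFR and $N\le\infty$. For every stable policy $a$, there is a stable policy with $\lambda\ge a_0^*\ge a_1^*\ge\cdots$ that has the same throughput and a stochastically smaller occupancy. For every continuous concave $f:[0,\lambda]\to\mathbb R$, it satisfies*
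$$
\sum_n\eta_n^*f(a_n^*)\ge\sum_n\eta_nf(a_n).
$$

*Proof.* Assume that $a_0>0$. Consider the step function on $(0,1)$ that equals $a_n$ on $(F_{n-1},F_n]$, where $F_{-1}=0$. Let $\ell$ be its nonincreasing rearrangement, and put $\Psi(u)=\int_0^u\ell$. This defines a profile.

The integral of the step function over any set of measure $u$ is at most $\Psi(u)$. Hence $D_n\le\Psi(F_n)$, and Theorem 1 applies.

Whenever $I_n$ is nonempty, including for $n=0$, the rate $a_n^*$ is the average of $\ell$ over $I_n$. The rates are therefore nonincreasing and at most $\lambda$. Jensen's inequality gives
$$
\sum_n\eta_n^*f(a_n^*)\ge\int_0^1f(\ell(u))\,du=\sum_n\eta_nf(a_n).
$$
If $N<\infty$, then $\ell$ vanishes on $(F_N,1)$. Since $F_N\le F_N^*$, we get $a_n^*=0$ for $n>N$. ∎

Next, suppose that $N=\infty$ and all jobs are admitted. Whenever $n\ge1$ jobs are present, the server works at speed $s_n\in[s_-,s_+]\subset(0,\infty)$ and pays $\xi(s_n)$ per unit time. The speed may change during a service, and $G$ is the distribution of the work per job.

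**Theorem 4.** *Let $G$ be IFR, and let $\xi$ be continuous and convex. For every speed rule with finite mean busy period, there is one with $s_-\le s_1^*\le s_2^*\le\cdots\le s_+$ that has a stochastically smaller occupancy and no larger average operating cost.*

*Proof.* Put $s_0=1$, and use a clock that runs at rate $s_n$ at level $n$. On this clock, the system is a stable unit-speed queue with rates $a_n=\lambda/s_n$. Let $\eta_n,d_n,\theta$ refer to that queue.

The real time spent at level $n$ is proportional to $\eta_n/s_n=d_n/\lambda$. In real time, the occupancy therefore has distribution function $D_n/\theta$, and the average operating cost is
$$
\theta^{-1}\sum_{n\ge1}\eta_n\,a_n\,\xi(\lambda/a_n).
$$

Let $\ell$ be the nonincreasing rearrangement of the rates on the interval $(\eta_0,1)$ only. Put $\Psi(u)=d_0+\int_{\eta_0}^u\ell$. As before, $D_n\le\Psi(F_n)$.

The policy of Lemma 3 has $a_0^*=\lambda$. Its other rates are averages of $\ell$ over consecutive intervals, so they are nonincreasing and lie in $[\lambda/s_+,\lambda/s_-]$. Set $s_n^*=\lambda/a_n^*$. The inequality $D_n\le D_n^*$ of Theorem 1 gives the stochastic order. The function $x\mapsto x\,\xi(\lambda/x)$ is convex, so Jensen's inequality gives the cost comparison. ∎

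## 4. Queueing Model with IMRL Service Times

We return to one class and the objective $J$. Lemma 4 is no longer available: when the hazard rate is strictly decreasing, $T^b$ decreases in $b$ already at level $1$. We instead compare the terms of (7), one by one, with those of full admission.

Let $\psi_n^\circ,\nu_n^\circ,r_n^\circ,w_n^\circ$ be the quantities obtained with $a_1=\cdots=a_n=\lambda$. By Lemma 1, they are well defined at any load.

### 4.1. Comparison with Full Admission

**Lemma 5.** *For every $G$ and every policy with $a_0>0$, we have $\nu_n\le\nu_n^\circ$.*

*Proof.* We may assume that $a_1,\ldots,a_n>0$. The functions $M_n(t)=\int\bar G(x+t)\,\psi_n(dx)$ are nonincreasing in $t$. We have $M_0=\bar G$ and, by (5),
$$
\nu_n=\frac{A_{a_n}M_{n-1}(0)}{\hat G(a_n)},\qquad M_n=A_{a_n}(M_{n-1}+\nu_n\bar G).
$$
For nonincreasing $M$, the function $A_bM$ is nondecreasing in both $b$ and $M$. Also, $\hat G(b)$ decreases in $b$. Induction gives $\nu_n\le\nu_n^\circ$ and $M_n\le M_n^\circ$. ∎

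For the rest of this section, $G$ is IMRL. Then $r\ge m$, so the support of $G$ is unbounded and $0<\bar G\le H/m$.

Let $\mathcal C$ be the set of measurable functions $Z$ on $[0,\infty)$ such that $Z/H$ is bounded and $(Z/H)^+$ is nondecreasing. A member of $\mathcal C$ that is positive at one point is positive at all later points. For nonzero finite measures on $[0,\infty)$, write $\phi\preceq\psi$ if
$$
\int Z\,d\phi>0\ \Longrightarrow\ \int Z\,d\psi>0\qquad\text{for all }Z\in\mathcal C .
$$
This relation is reflexive and transitive. We also rewrite (5) as $\psi_n=\mathcal P_{a_n}\psi_{n-1}$, where
$$
\mathcal P_b\psi=\big(\psi+\kappa_b(\psi)\,\delta_0\big)*e_b,\qquad \kappa_b(\psi)=\frac{\int A_b\bar G\,d\psi}{\hat G(b)} .
$$
The coefficient $\kappa_b(\psi)$ is nondecreasing in $b$.

**Lemma 6.** *Let $G$ be IMRL and $b>0$.*

1. *If $Z\in\mathcal C$ and $\beta\ge0$, then $Z-\beta\bar G\in\mathcal C$ and $A_bZ\in\mathcal C$.*
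2. *For every $\psi$, we have $\delta_0\preceq\psi$. Also, $\psi+u\delta_0\preceq\psi+v\delta_0$ whenever $u\ge v\ge0$.*
3. *If $\phi\preceq\psi$, then $\phi*e_b\preceq\psi*e_b$ and $\mathcal P_b\phi\preceq\mathcal P_b\psi$.*

*Proof.* For part 1, the function $(Z/H-\beta/r)^+=((Z/H)^+-\beta/r)^+$ is nondecreasing because $r$ is. So $Z-\beta\bar G\in\mathcal C$.

Next let $W=A_bZ$. It is continuous, and $W/H$ is bounded. If $Z\le0$, then $W\le0$ and we are done. Otherwise let $y_0=\inf\{y:Z(y)>0\}$. For $y>y_0$,
$$
\frac{W(y)}{H(y)}=\int\frac{Z(y+s)}{H(y+s)}\,\exp\Big(-\int_y^{y+s}\frac{dx}{r(x)}\Big)\,e_b(ds).
$$
Both factors in the integrand are positive and nondecreasing in $y$.

On $[0,y_0]$, the function $e^{-by}W(y)=\int_y^\infty be^{-bx}Z(x)\,dx$ is nondecreasing, since $Z\le 0$ before $y_0$. The function $e^{by}/H(y)$ is positive and increasing. So $(W/H)^+$ is nondecreasing on $[0,y_0]$ as well. By continuity, $W\in\mathcal C$.

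For part 2, if $Z(0)>0$, then $Z$ is positive everywhere and all the integrals involved are positive. If $Z(0)\le0$, removing mass from the origin does not decrease the integral of $Z$.

For part 3, the first claim follows from part 1 and the identity $\int Z\,d(\psi*e_b)=\int A_bZ\,d\psi$. For the second claim, put $\beta=A_bZ(0)/\hat G(b)$. Then
$$
\int Z\,d(\mathcal P_b\psi)=\int A_b(Z+\beta\bar G)\,d\psi ,
$$
and the integrand on the right does not depend on $\psi$. If $\beta\le0$, this integrand belongs to $\mathcal C$ by part 1. If $\beta>0$, then $A_bZ$ is positive at $0$ and hence everywhere, so the integral is positive for every $\psi$. The required implication holds in both cases. ∎

**Proposition 1.** *If $G$ is IMRL, then $r_0^\circ\le r_1^\circ\le\cdots$. Moreover, every policy with $\nu_n>0$ satisfies $r_n\ge r_n^\circ$.*

*Proof.* We have $\psi_0^\circ=\delta_0\preceq\psi_1^\circ$. Applying $\mathcal P_\lambda$ repeatedly gives $\psi_n^\circ\preceq\psi_{n+1}^\circ$. Parts 2 and 3 of Lemma 6 then give
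$$
\psi_n^\circ\ \preceq\ (\psi_n^\circ+\nu^\circ_{n+1}\delta_0)*e_\lambda\ \preceq\ \psi_n^\circ*e_\lambda .
$$
By iteration, $\psi_n^\circ\preceq\psi_n^\circ*e_\lambda^{*i}$ for all $i\ge0$.

Let $0<b\le\lambda$. Then $e_b=\sum_{i\ge0}q_i\,e_\lambda^{*(i+1)}$, where $q_i=(b/\lambda)(1-b/\lambda)^i$. For $n\ge1$, it follows that
$$
\psi_n^\circ\ \preceq\ \sum_iq_i\,\psi_n^\circ*e_\lambda^{*i}\ =\ (\psi^\circ_{n-1}+\nu_n^\circ\delta_0)*e_b\ \preceq\ \mathcal P_b\psi^\circ_{n-1}.
$$
The last step uses $\kappa_b(\psi^\circ_{n-1})\le\kappa_\lambda(\psi^\circ_{n-1})=\nu_n^\circ$. By induction on $n$,
$$
\psi_n^\circ\preceq\mathcal P_{a_n}\psi^\circ_{n-1}\preceq\mathcal P_{a_n}\psi_{n-1}=\psi_n .
$$

Finally, $H-\beta\bar G\in\mathcal C$ for every $\beta\ge0$, and its integral against $\psi_n$ is $\nu_n(r_n-\beta)$. Therefore $r_n^\circ>\beta$ implies both $r_n>\beta$ and $r^\circ_{n+1}>\beta$. ∎

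### 4.2. Optimality of Pure Thresholds

**Theorem 5.** *Let $G$ be IMRL and $N\le\infty$. Let $(c_n)$ be convex, nondecreasing and not identically zero. Then a finite pure threshold maximizes $J$.*

*Proof.* Since $c_n\to\infty$, an optimal policy $a$ exists. Let $g=J(a)$. If $g=0$, the threshold $0$ is optimal, so assume that $g>0$.

By Proposition 1, $w_n\ge w_n^\circ$. By the same proposition and the convexity of $(c_n)$, the sequence $w_n^\circ$ is nondecreasing. It tends to infinity. Let $K$ be the smaller of $N+1$ and the first $n$ with $w_n^\circ\ge R-gm$. Using (7) and Lemma 5,
$$
0=\sum_n\nu_n(R-gm-w_n)-\frac g{a_0}\ \le\ \sum_{n<K}\nu_n^\circ(R-gm-w_n^\circ)-\frac g\lambda .
$$
Hence $K\ge1$. By (7) again, the pure threshold $K$ earns at least $g$. ∎

## 5. Examples and Counterexamples

Throughout this section and Appendix A, the holding cost is $c_n=n$. We first show that the randomization in Corollary 1 cannot be removed for any IFR distribution other than the exponential.

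**Proposition 2.** *Let $G$ be IFR and not exponential, and let $N\ge1$. No pure threshold is optimal when*
$$
\frac{\mathbb E[S^2]}{2m}<\frac{R-m}{1+\lambda m}<\frac{m}{1-\hat G(\lambda)}-\frac1\lambda .
$$
*For every $\lambda>0$, these inequalities define a nonempty interval of rewards $R$.*

*Proof.* With $a_1=b$, (5) and (6) give
$$
r_1(b)=\frac{\int e^{-bx}\,r(x)\,\bar G(x)\,dx}{\int e^{-bx}\,\bar G(x)\,dx}=\frac m{1-\hat G(b)}-\frac1b .
$$
The function $r$ is nonincreasing, and it is not constant because $G$ is not exponential. Hence $r_1(b)\le m$. Also $r_1'(b)=-\operatorname{Cov}(X,r(X))>0$, where $X$ has density proportional to $e^{-bx}\bar G(x)$. The two bounds in the statement are $r_1(0+)$ and $r_1(\lambda)$, so the interval is nonempty.

Put $\gamma=(R-m)/(1+\lambda m)$. The pure threshold $1$ earns $g=\lambda\gamma>0$, and $R=(1+g)m+\gamma$. By (7), when $a_0=\lambda$ the difference $J(a)-g$ has the sign of
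$$
\Phi_\gamma(a)=\sum_{n\ge1}\nu_n\big(\gamma-(n-1)m-r_n\big). \tag{11}
$$
Since $\gamma<r_1(\lambda)\le m$, this is negative for every pure threshold $K\ge2$. Since $\gamma>r_1(0+)$, it is positive for the policy $(\lambda,b,0,\ldots)$ when $b>0$ is small. ∎

For example, if $S\equiv1$ and $\lambda=1$, randomization is necessary for $2<R<1+2/(e-1)$.

**Remark 1.** These results tell a learner with arrival-sampled observations where to search for the best occupancy-based policy. For IMRL service, the pure thresholds suffice. For IFR service, one real parameter $K+p_K$ suffices. In the range of Proposition 2, any scheme that eventually settles on a pure threshold loses reward at a linear rate.

The next result shows that the threshold structure itself can fail. Its proof is in Appendix A.

**Theorem 6.**

*(a) There are a DMRL distribution $G$ and parameters $\lambda,R$ such that, for every $N\ge2$ including $N=\infty$, every optimal policy has $0<p_1<1$ and $p_2>0$. In particular, no randomized threshold is optimal.*

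*(b) For every $M$, there are a two-point distribution $G$ and parameters $\lambda$, $R$ and $N<\infty$ with the following property. Every optimal policy has $0<p_n<1$ at more than $M$ levels, and has $p_n<p_{n+1}$ for some $n$.*

Thus the two directions of aging differ. A nondecreasing mean residual life guarantees that thresholds are optimal, and a nonincreasing one does not.

## 6. Conclusions and Future Work

We studied occupancy-based control of a single-server queue in which the progress of service is hidden. For IFR service, one rearrangement theorem recovers the classical structure of admission, class thresholds, prices and speeds, provided that thresholds may be randomized at one level. For IMRL service and convex holding cost, single-class admission is solved by a pure threshold. For arbitrary service distributions, neither monotonicity nor a bound on the amount of randomization survives.

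Several questions remain open. The first concerns hazard rates that rise and then fall, such as the lognormal, which neither theorem covers. The second concerns $k\ge2$ servers with a waiting room. Our recursion uses the fact that no partly served job remains after a departure, and this fails with several servers. The third is to use the structure found here to obtain sharp regret bounds when $G$ is unknown.

## Appendix A. Proof of Theorem 6

### A.1. A Reduction

**Lemma 7.** *Fix $G,\lambda,N$ and $\gamma>0$. There is a reward $R$ for which the optimal policies are exactly those with $a_0=\lambda$ whose remaining rates maximize the function $\Phi_\gamma$ in (11).*

*Proof.* The terms of (11) with $(n-1)m\ge\gamma$ are negative, and truncating the policy does not change the earlier terms. By continuity, $\Phi_\gamma$ has a maximum $\Phi^*\ge0$.

Put $g=\lambda(\gamma+\Phi^*)>0$ and $R=(1+g)m+\gamma$. For $a_0>0$, (7) shows that $J(a)-g$ has the sign of $\gamma+\Phi_\gamma(a)-g/a_0$. This is at most zero, with equality exactly for the stated policies. ∎

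### A.2. Proof of Part (a)

For small $\varepsilon>0$, take
$$
\bar G(x)=e^{-\min\{x,\varepsilon\}}\,\mathbf 1\{x<1+\varepsilon\},\qquad \lambda=\varepsilon^{-1/2},\qquad \gamma=7/4 .
$$
Then $m=1$ and $r(x)=\min\{1,1+\varepsilon-x\}$, so $G$ is DMRL.

The terms of (11) with $n\ge3$ are negative, so every maximizer has $a_3=0$. In particular, the reward given by Lemma 7 is the same for all $N\ge2$. Writing $(a_1,a_2)=(b,z)$, we must maximize
$$
\Phi(b,z)=\nu_1\,(7/4-r_1)+\nu_2\,(3/4-r_2).
$$

Let $b_0=2\log(1/\varepsilon)$, which is less than $\lambda$ for small $\varepsilon$. The following estimates are uniform in $b\in[b_0,\lambda]$ and $z\in(0,4]$. First,
$$
\hat G(b)=\int_0^\varepsilon e^{-(1+b)x}\,dx+e^{-\varepsilon-b(1+\varepsilon)}=\varepsilon\big(1+O(\sqrt\varepsilon)\big).
$$
It follows that
$$
\nu_1=\frac{1-\hat G(b)}{\hat G(b)}=\frac{1+O(\sqrt\varepsilon)}{\varepsilon},\qquad r_1=1-\frac1b+O(\varepsilon).
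$$
Next, (5) and the distribution function of $e_b*e_z$ give
$$
\frac{\nu_2}{\nu_1}=\frac{b\,(1-\hat G(z))-z\,(1-\hat G(b))}{(b-z)\,\hat G(z)\,(1-\hat G(b))}.
$$
We have $(1-\hat G(z))/z=\int e^{-zx}\bar G\,dx=(1-e^{-z})/z+O(\varepsilon)$, and $\varepsilon\le b^{-2}$. Therefore
$$
\frac{\nu_2}{z\,\nu_1}=\frac{e^z-1}{z}-\frac1b+O(b^{-2}).
$$
By (6), $\Phi=\nu_1(7/4-2r_1)+\nu_2(1/z-1/4)$. Substituting the estimates above gives
$$
\varepsilon\,\Phi(b,z)=\chi(z)+\frac{1+z/4}{b}+O\big(b^{-2}+\sqrt\varepsilon\big),\qquad \chi(z)=\frac{e^z-1}{z}-\frac{e^z}4 . \tag{12}
$$

For small $\varepsilon$, we now exclude every pair with $z=0$ or $b=\lambda$.

- *Case $z=0$.* The quantity $\nu_1$ increases in $b$, and $r_1\ge1-1/b$ by (6). So $\Phi(b,0)=O(1)$ for $b<4$, and $\Phi(b,0)\le\nu_1^\circ$ for $b\ge4$. Thus $\varepsilon\Phi(b,0)\le1+o(1)$ uniformly in $b$. By (12), $\varepsilon\Phi(b_0,1)\to\chi(1)=3e/4-1>1$.
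- *Case $b=\lambda$ and $z>4$.* By (6), $r_2\ge1-1/z>3/4$. Hence $\Phi(\lambda,z)<\Phi(\lambda,0)$.
- *Case $b=\lambda$ and $0<z\le4$.* By (12), $\varepsilon\Phi(b_0,z)-\varepsilon\Phi(\lambda,z)\ge1/b_0-O(b_0^{-2})>0$.

Every maximizer therefore has $0<b<\lambda$ and $z>0$. Lemma 7 completes the proof. ∎

### A.3. Proof of Part (b)

In this example, a run of levels with low admission rates acts as a clock that measures the hidden age of a long service.

Let $\lambda$ be a large integer, and take $N=\lambda$ and $\gamma=1/2$. Let $S=1$ with probability $q$, and $S=q^2$ otherwise.

For rates $a_1,\ldots,a_N$, put $t_n=E_1/a_1+\cdots+E_n/a_n$, where the $E_i$ are independent standard exponential variables and $1/0=\infty$. Let $B(t)$ count the $t_n\le t$, and let $\alpha(t)=\mathbb E[a_{B(t)+1}]$ be its mean rate. Define
$$
V(a)=\mathbb E\sum_{n=1}^N\big(t_n-\tfrac12\big)\mathbf 1\{t_n<1\}=\int_0^1\big(t-\tfrac12\big)\,\alpha(t)\,dt\ \le\ \frac\lambda8 .
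$$

*Step 1: reduction to $V$.* Fix $\lambda$ and let $q\to0$. All estimates in this step are uniform in the rates.

We have $m=O(q)$, $A_b\bar G\le\lambda m$ and $\hat G(b)\ge1-\lambda m$ for $b\le\lambda$. By (5) and induction, $\nu_n=O(q)$ for $n\ge1$. It also follows from (5) that $\psi_n$ has a bounded density and differs from the law of $t_n$ on $[0,\infty)$ by a measure of mass $O(q)$.

The function $\gamma\bar G-H$ equals $q(x-\frac12)\mathbf 1\{x<1\}$ plus a bounded function supported on $[0,q^2]$. Therefore
$$
\Phi_\gamma(a)=\sum_{n\ge1}\int(\gamma\bar G-H)\,d\psi_n-m\sum_{n\ge1}(n-1)\nu_n=qV(a)+O(q^2).
$$
For each $\lambda$, we choose $q$ so small that every maximizer of $\Phi_\gamma$ satisfies $V(a)\ge\max V-1$.

*Step 2: the value of the maximum.* Let $L=\lfloor\sqrt\lambda\rfloor$. Use rate $2L$ at levels $1,\ldots,L$ and rate $\lambda$ at the remaining levels. As $\lambda\to\infty$, we have $t_L\to1/2$ and $t_N\to3/2$ in probability. Hence $\alpha(t)/\lambda\to\mathbf 1\{t>1/2\}$ for almost every $t\in[0,1]$, and $\max V/\lambda\to1/8$.

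*Step 3: the shape of the maximizers.* Take any sequence of maximizers of $\Phi_\gamma$ with $\lambda\to\infty$. By Steps 1 and 2, $V/\lambda\to1/8$. Since $0\le\alpha\le\lambda$, this forces
$$
\alpha/\lambda\to\mathbf 1\{t>1/2\}\quad\text{in }L^1[0,1]. \tag{13}
$$
Nonincreasing rates would make $\alpha$ nonincreasing and $V\le0$. So for large $\lambda$, no maximizer has nonincreasing rates.

Suppose that, along a subsequence, at most $M$ levels are randomized. By (13), $\mathbb E[B(1/2)]=o(\lambda)$. Choose $n=n(\lambda)$ such that $n=o(\lambda)$ and $\mathbb E[B(1/2)]=o(n)$. Markov's inequality gives $\mathbb P(t_n\le1/2)\to0$.

Fix $s\in(1/2,1]$. The increment $B(s)-B(1/2)$ is stochastically bounded by a Poisson variable of mean $\lambda(s-1/2)$. By (13), its own mean is $\lambda(s-1/2)-o(\lambda)$. After division by $\lambda$, it therefore converges in probability to $s-1/2$. So $\mathbb P(t_n>s)\to0$, and we conclude that $t_n\to1/2$ in probability. In particular, $a_1,\ldots,a_n$ are eventually all positive.

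The levels with rate $\lambda$ contribute at most $n/\lambda\to0$ to the mean of $t_n$. What remains is a sum of at most $M$ independent exponential variables that converges in probability to $1/2$.

The largest of their means must stay bounded away from zero, since otherwise the sum would tend to zero along a subsequence. The density of the sum is at most the reciprocal of that mean. Variables with uniformly bounded densities cannot converge in probability to a constant, so we have a contradiction.

Hence, for large $\lambda$, every maximizer randomizes at more than $M$ levels. Lemma 7 completes the proof. ∎

## References

Abouee-Mehrizi H, Baron O (2016) State-dependent M/G/1 queueing systems. *Queueing Systems* 82.

Adler S, Moharrami M, Subramanian VG (2022) Learning to admit optimally in an M/M/k/k+N queueing system with unknown service rate. arXiv:2202.02419.

Altman E, Hassin R (2002) Non-threshold equilibrium for customers joining an M/G/1 queue. *Proc. 10th International Symposium on Dynamic Games and Applications*.

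Barlow RE, Proschan F (1975) *Statistical Theory of Reliability and Life Testing* (Holt, Rinehart and Winston).

Bergquist J, Elmachtoub AN (2023) Static pricing guarantees for queueing systems. arXiv:2305.09168.

Cohen A, Subramanian VG, Zhang Y (2024) Learning-based optimal admission control in a single-server queuing system. *Stochastic Systems* 14.

Crabill TB (1972) Optimal control of a service facility with variable exponential service times and constant arrival rate. *Management Science* 18.

Feinberg EA, Reiman MI (1994) Optimality of randomized trunk reservation. *Probability in the Engineering and Informational Sciences* 8.

George JM, Harrison JM (2001) Dynamic control of a queue with adjustable service rate. *Operations Research* 49.

Hassin R, Ravner L (2026) Using memory to control admission to unobservable queues. arXiv:2606.02464.

Hordijk A, Spieksma F (1989) Constrained admission control to a queueing system. *Advances in Applied Probability* 21.

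Jacobovic R, Stiebel D (2026) When does admission control reduce congestion? A stochastic ordering approach. arXiv:2607.29439.

Johansen SG, Stidham S (1980) Control of arrivals to a stochastic input-output system. *Advances in Applied Probability* 12.

Kerner Y (2008) The conditional distribution of the residual service time in the $M_n/G/1$ queue. *Stochastic Models* 24:364–375.

Kerner Y (2011) Equilibrium joining probabilities for an M/G/1 queue. *Games and Economic Behavior* 71.

Lazar AA (1983) The throughput time delay function of an M/M/1 queue. *IEEE Transactions on Information Theory* 29.

Low DW (1974) Optimal dynamic pricing policies for an M/M/s queue. *Operations Research* 22.

Miller BL (1969) A queueing reward system with several customer classes. *Management Science* 16.

Naor P (1969) The regulation of queue size by levying tolls. *Econometrica* 37:15–24.

Oz B (2022) Optimal admission policy to an observable M/G/1 queue. *Queueing Systems* 100. doi:10.1007/s11134-022-09783-6.

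Oz B, Adan I, Haviv M (2017) A rate balance principle and its application to queueing models. *Queueing Systems* 87. arXiv:1510.02779.

Shaked M, Shanthikumar JG (2007) *Stochastic Orders* (Springer).

Stidham S, Weber RR (1989) Monotonic and insensitive optimal policies for control of queues with undiscounted costs. *Operations Research* 37.

Weber L, Bušić A, Zhu J (2024) Reinforcement learning and regret bounds for admission control. arXiv:2406.04766.
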